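# The Exact Price of Action-Dependence in Optimality-Preserving Reward Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential-based reward shaping preserves optimal policies by leaving every advantage unchanged. Action-Dependent Optimality-Preserving Shaping (ADOPS) asks only that every advantage keep its sign. We determine what this freedom costs a natural policy gradient learner with exact critics. If shaping multiplies each advantage by a factor in $[1,\kappa]$, the worst-case number of iterations at horizon $H$ is $S(\kappa)^{H+o(H)}$, where
$$S(\kappa)=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\ln\kappa}$$
is Specht's ratio. Since $S(\kappa)>1$ for every $\kappa>1$, changing advantages by at most one percent can make learning exponentially slow. This happens even in polynomial-size environments with two actions, which the unshaped learner solves in $O(H)$ iterations. The usual polynomial guarantee survives exactly when $\kappa=1+O(\sqrt{\ln H/H})$.

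## 1. Introduction

Reward shaping, and intrinsic motivation (IM) in particular, is a standard way to train agents when rewards are sparse (Burda et al., 2019). Its danger is that an agent may collect the shaping reward and neglect the task. Potential-Based Reward Shaping (PBRS) removes this danger by making the intrinsic return independent of the agent's action (Ng et al., 1999).

Forbes et al. (2025) observed that this is more than optimality requires. Their method, ADOPS, lets the intrinsic return depend on the action and intervenes only to protect the sign of each advantage. Their guarantee for its practical form assumes that training converges to a stable policy, and it does not bound the time this takes.

We ask how far a guarantee of this kind can be strengthened. We use natural policy gradient (NPG), the usual tabular model of the PPO learner with which ADOPS was tested. We measure action-dependence by the *distortion* $\kappa$, the factor by which shaping may rescale an advantage. PBRS has $\kappa=1$. Our contributions are as follows.

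1. **We prove a convergence rate with no stability assumption.** Any shaping of distortion $\kappa$ reaches a fixed accuracy in $S(\kappa)^{H+O(\sqrt H)}\ln k$ iterations, where $k$ is the number of actions. This holds for every fixed step size and any number of states. Any IM can be converted to this form.

2. **We prove that the base $S(\kappa)$ is exact.** For every $\kappa>1$ and $k\ge2$, we construct an environment with $O(H^{5/2})$ states that needs $S(\kappa)^{(1-1/k)H-o(H)}$ iterations. Its shaping reward preserves the entire ranking of actions, and ADOPS with a small enough margin accepts it unchanged.

3. **We locate the amount of action-dependence that is safe.** An iteration bound of the form $\mathrm{poly}(H)\ln k$ holds if and only if $\kappa=1+O(\sqrt{\ln H/H})$.

## 2. Background and Related Work

### 2.1 Optimality-Preserving Shaping

Potential-Based Intrinsic Motivation and Generalized Reward Matching (Forbes et al., 2024a;b) extend PBRS to history-dependent rewards. Both keep the intrinsic return independent of the action. Forbes et al. (2025) show that action-dependent shaping is a strictly larger class.

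Similar safeguards are used in training language models. Cheng et al. (2025) clip an entropy bonus to a fraction of the advantage, so that it cannot reverse the sign. Yang et al. (2026) multiply advantages by weights close to one. These methods alter sampled advantages, whereas we study exact ones.

### 2.2 Convergence of Policy Gradient Methods

Unshaped NPG (Kakade, 2001) converges at a rate that is polynomial in the horizon and independent of the number of states (Even-Dar et al., 2009; Agarwal et al., 2021). Barua and Khodadadian (2026a;b) give upper and lower bounds for finite horizons. Murthy et al. (2024) use state-dependent step sizes. Huang et al. (2026) analyze a clipping rule whose step size varies with both state and time, and obtain an $O(1/T)$ rate with an instance-dependent constant.

The closest lower bound is that of Li et al. (2021), who show that plain softmax policy gradient can take exponential time. We borrow their idea that tempting inferior actions can compound a delay from one state to the next. Their algorithm multiplies advantages by state and action probabilities, whose ratios are unbounded. We show that any fixed ratio above one already suffices, and we find the exact growth rate. We know of no earlier superpolynomial lower bound for bounded weights.

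### 2.3 Specht's Ratio

$S(\kappa)$ is the largest ratio of arithmetic to geometric mean on $[1,\kappa]$ (Specht, 1960). Its logarithm also governs the composition of bounded-range mechanisms in differential privacy (Dong et al., 2020; Cesar and Rogers, 2021). Lemma 4.2 is a moment estimate from that literature, and the exponent in Theorem 4.3 has the form of their composition bound. The two-point distribution in Section 5.3 corresponds to the generalized randomized response of Dong et al. Our contribution is to show that these quantities control policy optimization, in both directions.

## 3. Preliminaries and Previous Methods

We consider finite episodic Markov Decision Processes (MDPs) with start state $s_0$ and at most $k\ge 2$ actions per state. The *depth* of a state is the largest number of decisions on a trajectory from it. All depths are at most $H$. Returns are undiscounted, since a discount can be modeled as a chance of termination.

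Following Forbes et al. (2025), the subscripts $E$, $I$ and $IE$ mark extrinsic, intrinsic and combined values. We normalize so that $0\le Q_E^\pi\le1$ for all $\pi$. We write $A^\pi=Q^\pi-V^\pi$ for advantages and $V^*$ for the optimal extrinsic value.

### 3.1 Natural Policy Gradient With Shaping

At iteration $t$ the learner receives a shaping reward $F_t(s,a,s')$, which may depend on its policy $\pi_t$ and on the whole training history. Let $V_t,Q_t,A_t$ be the extrinsic quantities of $\pi_t$, and let $\tilde A_t=A_{IE}^{\pi_t}$. Starting from the uniform policy, NPG with step size $\eta>0$ sets
$$\pi_{t+1}(a|s)=\pi_t(a|s)\,e^{\eta\tilde A_t(s,a)}/Z_t(s),\tag{1}$$
where $Z_t(s)$ normalizes. For $\delta\in(0,1)$, let $T_\delta$ be the first $t$ with $V^*(s_0)-V_t(s_0)\le\delta$.

### 3.2 Action-Dependent Optimality-Preserving Shaping (ADOPS)

Given a shaping reward $F$, let $\Omega=-A_E^\pi(s,a)+V_I^\pi(s)-V_I^\pi(s')-F$. The practical form of ADOPS adds the correction
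$$F_2=\begin{cases}\min(0,\Omega-\epsilon)&\text{if }A_E^\pi(s,a)<0,\\ \max(0,\Omega)&\text{otherwise,}\end{cases}\tag{2}$$
where the margin $\epsilon>0$ may be arbitrarily small. This makes $A_{IE}^\pi$ negative exactly when $A_E^\pi$ is. Under their stability assumption, Forbes et al. deduce
$$\operatorname*{argmax}_aQ_{IE}^\pi(s,a)=\operatorname*{argmax}_aQ_E^\pi(s,a).\tag{3}$$

## 4. A Quantitative Condition For Optimality

### 4.1 Bounded Distortion

We say that a shaping sequence has *distortion at most $\kappa$* if
$$\tilde A_t(s,a)=w_t(s,a)\,A_t(s,a)\quad\text{with }w_t(s,a)\in[1,\kappa],\qquad\text{for all }t,s,a.\tag{4}$$
A range $[c,c\kappa]$ reduces to this one by rescaling $\eta$. Every finite distortion preserves signs. Distortion $1$ means that $Q_I^{\pi_t}(s,a)$ does not depend on $a$.

Any shaping reward can be converted to this form. At each state, project $\tilde A_t(s,\cdot)$ onto the set of vectors that satisfy (4) and have mean zero under $\pi_t$. This set is a polytope containing $A_t(s,\cdot)$. Add the projection minus $\tilde A_t(s,\cdot)$ to the reward. The added term has mean zero at every state, so it changes no state value of $\pi_t$, and the new advantage is the projection.

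For fixed $\eta$ and $\delta$, let $\mathcal T_\kappa(H,k)$ be the supremum of $T_\delta$ over all MDPs as above and all shaping of distortion at most $\kappa$. We abbreviate $S=S(\kappa)$ and set $S(1)=1$. For $\kappa>1$,
$$\ln S=c-1-\ln c>0,\qquad\text{where }c=\frac{\ln\kappa}{\kappa-1}.\tag{5}$$
In particular, $\ln S\sim(\ln\kappa)^2/8$ as $\kappa\to1$.

### 4.2 A Convergence Rate Without Stability

We first adapt the regret argument of Agarwal et al. (2021) to weighted advantages. Let $L=\kappa+(\ln k)/\eta$.

**Lemma 4.1.** *Under (4), $V_t(s)$ is nondecreasing in $t$, and $\sum_{t<T}\tilde A_t(s,a)\le L$ for all $s,a,T$.*

*Proof.* Fix $s$ and let $y=\eta\tilde A_t(s,\cdot)$. Both $y$ and $A_t$ have mean zero under $\pi_t$, and they have the same signs. Hence
$$\mathbb E_{\pi_{t+1}}A_t=Z_t^{-1}\,\mathbb E_{\pi_t}[A_t(e^y-1)]\ge0.$$
Induction on depth gives $Q_{t+1}\ge Q_t$ and $V_{t+1}(s)-V_t(s)\ge\mathbb E_{\pi_{t+1}}A_t\ge0$.

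Since $\mathrm{KL}(\pi_{t+1}\|\pi_t)=\mathbb E_{\pi_{t+1}}y-\ln Z_t$ is nonnegative,
$$\ln Z_t\le Z_t^{-1}\,\mathbb E_{\pi_t}[y(e^y-1)]\le\eta\kappa\,\mathbb E_{\pi_{t+1}}A_t\le\eta\kappa\,\big(V_{t+1}(s)-V_t(s)\big).$$
Thus $\sum_{t<T}\ln Z_t\le\eta\kappa$. Unrolling (1) gives
$$0\ge\ln\pi_T(a|s)\ge-\ln k+\eta\sum_{t<T}\tilde A_t(s,a)-\eta\kappa.\qquad\square$$

When $\kappa=1$, these bounds can simply be added along an optimal trajectory. This fails when the weights vary with state and time. We track a higher moment of the optimality gap, using the following estimate, which is proved in Appendix A.1.

**Lemma 4.2.** *Let $W$ be a random variable in $[1,\kappa]$, let $p>1$, and let $q=p/(p-1)$. Then*
$$\frac{(\mathbb EW^q)^{p-1}}{(\mathbb EW)^p}\le K_p:=S\exp\!\Big(\frac{(\ln\kappa)^2}{8(p-1)}\Big).$$

**Theorem 4.3.** *For all $\kappa\ge1$, $\eta>0$ and $\delta\in(0,1)$,*
$$\mathcal T_\kappa(H,k)\le\frac{pHL}{\delta}\;S^H\,\kappa^{\sqrt{H\ln(1/\delta)/2}},\qquad\text{where }p=1+\ln\kappa\sqrt{\frac{H}{8\ln(1/\delta)}}.$$

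*Proof.* Fix $T$ and, for now, any $p>1$. Let $g_t(s)=V^*(s)-V_t(s)$ and $X(s)=\sum_{t<T}g_t(s)^p$. Both vanish at terminal states.

Fix a state $s$ with $X=X(s)>0$ and an optimal action $a^*$. Put
$$x_t=g_t(s),\qquad y_t=\mathbb E_{s'\sim P(\cdot|s,a^*)}\,g_t(s'),\qquad w_t=w_t(s,a^*).$$
Then $A_t(s,a^*)=x_t-y_t$. By Lemma 4.1, the partial sums of $w_t(x_t-y_t)$ are at most $L$, and $x_t^{p-1}\in[0,1]$ is nonincreasing. Summation by parts gives
$$\sum_{t<T}w_tx_t^p\le\sum_{t<T}w_tx_t^{p-1}y_t+L.$$

Let $W$ equal $w_t$ with probability $x_t^p/X$, and let $Y=\sum_{t<T}y_t^p$. By Hölder's inequality,
$$X\,\mathbb EW\le(X\,\mathbb EW^q)^{1/q}\,Y^{1/p}+L.$$
Divide by $\mathbb EW\ge1$, then apply Lemma 4.2 and Young's inequality:
$$X\le X^{1/q}(K_pY)^{1/p}+L\le\frac Xq+\frac{K_pY}p+L.$$
So $X\le K_pY+pL$. Jensen's inequality gives $Y\le\mathbb E_{s'}X(s')$, and induction on depth yields $X(s_0)\le pHL\,K_p^H$.

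If $T\le T_\delta$, then $X(s_0)\ge T\delta^p$. Therefore $T_\delta\le pHL\,K_p^H\delta^{-p}$. For $\kappa>1$, substitute the stated $p$. For $\kappa=1$, let $p\downarrow1$. $\square$

At $\kappa=1$ we recover the familiar bound $H(1+(\ln k)/\eta)/\delta$, which covers both unshaped and potential-based learning.

## 5. A Matching Lower Bound

Throughout this section, $\kappa>1$ and $\eta>0$ are fixed, and $C=1+3\kappa+3/\eta$.

### 5.1 The Shaping Reward and the Main Results

All our examples use the rule
$$F_t(s,a)=(w_t(s)-1)\,A_E^\pi(s,a),\tag{6}$$
where the schedule $w_t(s)\in[1,\kappa]$ is fixed before training. As in (2), $\pi$ is the policy being evaluated.

This reward is at most $\kappa-1$ in absolute value. For every $\pi$ it gives $V_I^\pi=0$ and $A_{IE}^\pi=w_t(s)A_E^\pi$. It therefore has distortion at most $\kappa$, preserves the ranking of all actions, and satisfies (3) for every policy.

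**Theorem 5.1.** *Fix $\delta\in(0,1)$. For all large $H$ and all $k\ge2$, there is an MDP with horizon at most $H$, at most $k$ actions per state and $O(H^{5/2})$ states, together with a shaping reward (6), such that*
$$T_\delta\ge S^{(1-1/k)H}\exp\!\big(-O(H^{3/4}\sqrt{\ln H})\big).$$
*The constants depend only on $\kappa,\eta,\delta$. With Theorem 4.3, this gives*
$$\lim_{H\to\infty}\mathcal T_\kappa(H,H)^{1/H}=S(\kappa).$$

When there are many actions, we obtain a bound at every horizon.

**Theorem 5.2.** *For every $H\ge2$ and $\delta<1/2$,*
$$\liminf_{k\to\infty}\frac{\mathcal T_\kappa(H,k)}{\ln k}\ge\frac{S^{H-1}}{\eta\kappa}.$$

**Corollary 5.3.** *Fix $\eta>0$ and $\delta<1/2$, and let $\kappa_H\ge1$. A polynomial $P$ satisfying $\mathcal T_{\kappa_H}(H,k)\le P(H)\ln k$ for all $H,k\ge2$ exists if and only if $\kappa_H=1+O(\sqrt{\ln H/H})$.*

*Proof.* By (5), $\ln S(\kappa)=\Theta((\kappa-1)^2)$ on $[1,2]$. Sufficiency follows from Theorem 4.3. For necessity, note that $\mathcal T_\kappa$ is nondecreasing in $\kappa$, and apply Theorem 5.2 with $\kappa=\min(\kappa_H,2)$. This gives $(H-1)\ln S(\kappa)=O(\ln H)$. $\square$

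**Corollary 5.4.** *For each instance in Theorem 5.1 and every sufficiently small margin $\epsilon>0$, the same bound holds after the shaping reward is passed through ADOPS.*

*Proof.* The exact intrinsic critic is $V_I^{\pi_t}=0$, so $\Omega=-w_t(s)A_t(s,a)$. Take $\epsilon$ below the finitely many nonzero values of $|A_t(s,a)|$ with $t<T_\delta$. Then (2) gives $F_2=0$ in all these iterations. $\square$

To prove the two theorems, we design ideal learning curves in which each new layer of states lags behind the previous one by a factor $S$. We then show that NPG follows these curves.

### 5.2 Making NPG Follow a Prescribed Curve

In our MDPs, rewards are paid only at termination. A *payout* $v\in[0,1]$ ends the episode with reward $v$. A *source* is a probability mixture of states and payouts, and every action leads to a source. The depth of a source is the largest depth of its states.

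The *curve* of a source is its extrinsic value under $\pi_{\lfloor t\rfloor}$, as a function of real $t\ge0$. Curves are nondecreasing by Lemma 4.1. We write $\|\cdot\|$ for the $L^1$ norm on $[0,\infty)$. A source with curve $V$ *realizes $\bar V$ with error $\beta$* if $\|V-\bar V\|\le\beta$.

We specify the schedule at a state $s$ by a function $\omega:[0,\infty)\to[1,\kappa]$, setting $w_t(s)=\int_t^{t+1}\omega$. If the actions of $s$ have curves $Q^a$, then (1) and (6) give
$$\pi_{\lfloor t\rfloor}(a|s)\propto\exp\Big(\eta\int_0^{\lfloor t\rfloor}\omega\, Q^a\Big).\tag{7}$$
A state's curve thus depends only on its schedule and its successors. We may build MDPs from the bottom up and share successors freely.

**Lemma 5.5.** *Suppose the $n$ actions of a state realize functions $\bar Q^a$ with error $\beta\ge1$. Let $a(t)$ select an action at each time, and put*
$$\bar V(t)=\bar Q^{a(t)}(t),\qquad G^a(t)=\int_0^t\omega\,(\bar V-\bar Q^a).$$
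*Assume that $[0,\infty)$ splits into $I$ intervals on which $\omega$, $a(\cdot)$ and all $\bar Q^a$ are constant. Assume also that $G^a(t)\ge0$ and $G^{a(t)}(t)=0$ for all $a,t$. Then*
$$\pi_{\lfloor t\rfloor}(a)\le\psi(G^a(t)),\qquad\text{where }\psi(g)=\min\big(1,e^{\eta(3\kappa\beta-g)}\big),\tag{8}$$
*and the state realizes $\bar V$ with error $CnI\beta$.*

*Proof.* Fix $t$ and let $a'=a(t)$. Replacing $\lfloor t\rfloor$ by $t$, and the two curves by their ideal versions, gives
$$\int_0^{\lfloor t\rfloor}\omega\,(Q^a-Q^{a'})\le\kappa+2\kappa\beta+G^{a'}(t)-G^a(t).$$
Together with (7), this proves (8). Since $|\bar Q^a-\bar V|\le|\dot G^a|$ almost everywhere,
$$|V-\bar V|\le\sum_a|Q^a-\bar Q^a|+\sum_a\psi(G^a)\,|\dot G^a|.$$
On each interval $G^a$ is affine, so $\psi(G^a)|\dot G^a|$ has integral at most $\int_0^\infty\psi=3\kappa\beta+1/\eta$ there. The total error is at most $n\beta+nI(3\kappa\beta+1/\eta)\le CnI\beta$. $\square$

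### 5.3 The Ideal Learning Curves

Define
$$\sigma=\frac{\kappa-1}{\ln\kappa}\in(1,\kappa),\qquad\theta=\frac{\sigma-1}{\kappa-1}\in(0,1).$$
In the notation of (5), $\sigma=1/c$ and $\theta\ln\kappa=1-c$. Hence
$$\sigma\kappa^{-\theta}=S.\tag{9}$$
Let $B_h$ be binomial with parameters $h$ and $\theta$. The ideal curve of layer $h$ is the staircase
$$U_h(t)=\Pr\big[\sigma^h\kappa^{-B_h}\le t\big].$$
It jumps at the $h+1$ times $\sigma^h\kappa^j$ with $-h\le j\le0$. By (9), it crosses $1/2$ near time $S^h$. Writing $J_\tau(t)=\mathbf 1[t\ge\tau]$, we have $U_0=J_1$.

For $h\ge1$, let $\omega_h=\kappa$ where $U_h>U_{h-1}$, and $\omega_h=1$ elsewhere. Under this schedule, an action whose value follows $U_{h-1}$ loses probability quickly and regains it slowly. Its accumulated deficit is
$$\Gamma_h(t)=\int_0^t\omega_h\,(U_h-U_{h-1}).$$

**Lemma 5.6.** *$\Gamma_h\ge0$ everywhere. At each jump time $t$ of $U_h$, we have $\Gamma_h(t)=0$ and $U_{h-1}(t)\le U_h(t)$.*

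*Proof.* Let $\xi=\sigma^{h-1}\kappa^j$ for an integer $j$. The intervals $[\sigma\xi,\sigma\kappa\xi)$ partition $(0,\infty)$. On such an interval, $U_{h-1}$ equals $u=\Pr[B_{h-1}\ge-j]$ before $\kappa\xi$, and $u+d=\Pr[B_{h-1}\ge-j-1]$ from then on. By Pascal's rule, $U_h$ equals $u+\theta d$ throughout.

So $\Gamma_h$ first rises by $\kappa\theta d\,(\kappa-\sigma)\xi$ and then falls by $(1-\theta)d\,(\sigma-1)\kappa\xi$. These amounts are equal, because $\kappa-\sigma=(1-\theta)(\kappa-1)$ and $\sigma-1=\theta(\kappa-1)$. Since $\Gamma_h$ vanishes near $0$, all claims follow. $\square$

### 5.4 Realizing the Curves in an MDP

Suppose $\tau\ge0$, $v\in[0,1]$ and $U_h\le v$ on $[0,\tau)$. The *cut* $[h,\tau,v]$ is the function equal to $U_h$ before $\tau$ and to $v$ from $\tau$ on.

A *timer* with time $\tau$ and floor $f\in[0,1)$ is a source realizing $f+(1-f)J_\tau$ with a stated error. Given $f$ and a time scale $N>0$, the *rescaling* of a function $U$ is $t\mapsto f+(1-f)U(t/N)$. Put
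$$d_m=m+\Big\lfloor\frac{m+1}{k-1}\Big\rfloor,\qquad\Lambda_m=\big(2C(m+3)^2\big)^{2m+1}.$$

**Lemma 5.7.** *Suppose timers with floor $f$, error $\beta\ge1$ and depth at most $D$ exist for all times in $[0,N]$. Let $m\ge1$. Then the rescaling of every cut $[h,\tau,v]$ with $h\le m$ is realized with error $\Lambda_m\beta$ and depth at most $D+d_m$. Any $n$ cuts together need at most $n+4m^2$ timers and $m(n+4m^2)$ new states, each with at most $k$ actions.*

*Proof.* Rescaling preserves the conditions on $G^a$ in Lemma 5.5, provided the schedule $\omega$ is replaced by $\omega(t/N)$. We therefore check them on the unscaled cuts.

*Base cases.* If $\tau=0$, the cut is constant and we use a payout. If $h=0$, the cut is $vJ_{\min(\tau,1)}$. We then mix a timer, with probability $v$, and the payout $f$.

*The actions.* Otherwise, let $t_1<\dots<t_r$ be the jumps of $U_h$ before $\tau$, and call $r$ the *rank* of the cut. Put $t_0=0$, $t_{r+1}=\tau$, $u_i=U_h(t_i)$ for $i\le r$, and $\ell=\max(0,r-k+2)$. Create a state with schedule $\omega_h$ and the following $r-\ell+2\le k$ actions.

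| Action | Leads to the source for | Selected on |
|---|---|---|
| $a_\ell$ | $[h,t_\ell,u_\ell]$ | $[0,t_{\ell+1})$ |
| $a_i$, for $\ell<i\le r$ | $[h-1,t_i,u_i]$ | $[t_i,t_{i+1})$ |
| $b$ | $[h-1,\tau',v]$ | $[\tau,\infty)$ |

Here $\tau'$ is the smallest zero in $[t_r,\tau]$ of
$$\phi(x)=\Gamma_h(x)-(v-u_r)\int_x^\tau\omega_h.$$
It exists because $\phi(t_r)\le0\le\phi(\tau)$ by Lemma 5.6.

The targets of the $a_i$ are valid cuts, by monotonicity and Lemma 5.6. So is the target of $b$ when $\tau'=t_r$. If $\tau'>t_r$, the piecewise linear function $\phi$ has positive slope just before $\tau'$. That slope is $\omega_h(v-U_{h-1})$, so
$$U_{h-1}<v\quad\text{on }[0,\tau'),\tag{10}$$
and the target is again valid.

*The conditions of Lemma 5.5.* The selection in the table gives $\bar V=[h,\tau,v]$. Moreover:

- $G^{a_\ell}$ is zero up to $t_{\ell+1}$ and nondecreasing afterwards.
- For $i>\ell$, $G^{a_i}$ equals $\Gamma_h$ up to $t_i$, is zero on $[t_i,t_{i+1}]$, and is nondecreasing afterwards.
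- $G^b$ equals $\Gamma_h$ up to $\tau'$, is nonincreasing on $[\tau',\tau]$, and equals $\phi(\tau')=0$ from $\tau$ on.

Lemma 5.5 therefore applies. There are at most $m+3$ actions. The only breakpoints are $\tau$, $\tau'$ and the jumps of $U_h$ and $U_{h-1}$, so $I\le2m+4$. The error grows by a factor of at most $2C(m+3)^2$.

*Depth and error.* Let $\nu=h+\lfloor r/(k-1)\rfloor$. Each jump $\xi$ of $U_{h-1}$ is preceded by the jump $\sigma\xi/\kappa$ of $U_h$. Hence every target in layer $h-1$ has rank at most $r$. The target of $a_\ell$ is a payout if $\ell=0$, and has rank $r-(k-1)$ otherwise. So every action either leads to a payout or lowers $\nu$. Since $\nu\le d_m\le2m+1$, the recursion terminates with the claimed depth and error.

*Size.* We use one source per cut. At most $\sum_{h=1}^m2(h+1)\le4m^2$ cuts other than the zero payout occur as targets of actions $a_i$. Every cut we use is reached from one of these, or from one of the $n$ requested cuts, by following actions $b$. Each such chain has at most $m$ new states and one timer. $\square$

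**Proof of Theorem 5.2.** Let $N=\ln(k-1)/\eta$ with $k\ge H+2$. For $\tau\le N$, take a state with schedule $1$, one action paying $1$, and $n=\lfloor e^{\eta\tau}\rfloor$ actions paying $0$. Its curve is $1/(1+ne^{-\eta\lfloor t\rfloor})$. This is within $1+(2\ln2)/\eta$ of $J_{(\ln n)/\eta}$ in norm, and $|\tau-(\ln n)/\eta|\le(\ln2)/\eta$. So the state is a timer with floor $0$, error $C$ and depth $1$.

Apply Lemma 5.7 with $m=H-1$, so that $d_m=m$. Let $s_0$ be the state for the cut $[m,\tau,1]$, where
$$\tau=\sigma^m\kappa^{-\lceil\theta m\rceil}\ge S^m/\kappa.$$
Its depth is at most $H$. Its curve tends to $1$, so $V^*(s_0)=1$.

A binomial variable satisfies $\Pr[B_m\le\lceil\theta m\rceil]\ge1/2$ (Kaas and Buhrman, 1980). Thus $U_m\le1/2$ before $\tau$. The actual curve is at least $1-\delta$ from time $T_\delta$ on, so
$$(N\tau-T_\delta)(\tfrac12-\delta)\le\Lambda_mC.$$
The right side does not depend on $k$. Divide by $\ln k$ and let $k\to\infty$. $\square$

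### 5.5 Small Environments With Few Actions

The error factor $\Lambda_m$ grows faster than the delay $S^m$. With few actions, we must therefore stop after a limited number of layers and build new, accurate timers. The next two lemmas start and continue this process. They are proved in Appendices A.2 and A.3.

**Lemma 5.8.** *For every $\tau\ge0$, there is a timer with time $\tau$, floor $0$ and error $O(\ln(\tau+2))$ that consists of $O(\tau+1)$ two-action states. The constants depend only on $\eta$.*

**Lemma 5.9.** *Let $m$ be large enough in terms of $\kappa$ and $\eta$, and put $\rho_m=S^m\kappa^{-\sqrt{m\ln m}}$. Let $N\ge S^{m^2/4}$ and $f\le1/2$. Suppose timers with floor $f$, error $m^3$ and depth at most $D$ exist for all times in $[0,N]$.*

*Then timers with floor $f+2(1-f)/m^2$, error $(m+1)^3$ and depth at most $D+d_m+1$ exist for all times in $[0,\rho_mN]$. Any $n$ of them need at most $n+4m^2$ old timers and $(m+1)(n+4m^2)$ new states, each with at most $k$ actions.*

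**Proof of Theorem 5.1.** Choose a constant $m_0$, and set $N_{m_0}=S^{m_0^2/4}$, so that:

- Lemma 5.9 applies and $\rho_m\ge S^{(2m+1)/4}$ for all $m\ge m_0$;
- $\sum_{m\ge m_0}2/m^2\le(1-\delta)/2$;
- the timers of Lemma 5.8 with times up to $N_{m_0}$ have error at most $m_0^3$.

The last condition can be met because that error is $O(m_0^2)$. Let the constant $D_{m_0}$ bound the depth of these timers.

Apply Lemma 5.9 for $m=m_0,m_0+1,\dots$, with
$$N_{m+1}=\rho_mN_m,\qquad D_{m+1}=D_m+d_m+1.$$
At every stage $N_m\ge S^{m^2/4}$ and the floor is at most $(1-\delta)/2$, so the process continues. Stop at the largest $M$ with $D_M\le H$.

Since $m\le d_m+1\le\frac k{k-1}m+2$, we have $M=\Theta(\sqrt H)$ and
$$\sum_{m=m_0}^{M-1}m\ge\Big(1-\frac1k\Big)H-O(\sqrt H).$$
Consequently,
$$\ln N_M\ge\Big(1-\frac1k\Big)H\ln S-O\big(H^{3/4}\sqrt{\ln H}\big).$$

Let $s_0$ be the final timer with time $N_M$. By the construction in Appendix A.3, it is a single state. Its curve tends to $1$, so $V^*(s_0)=1$. From time $T_\delta$ on, the curve exceeds the floor by at least $(1-\delta)/2$. Its error is at most $M^3$, so for large $H$,
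$$T_\delta\ge N_M-\frac{2M^3}{1-\delta}\ge\frac{N_M}2.$$

Finally, we count states backwards from this one timer. Each stage needs at most $1+\sum_{m<M}4m^2=O(M^3)$ timers, and hence $O(M^4)$ states. The total is $O(M^5)=O(H^{5/2})$. $\square$

## 6. Conclusion

We have determined the worst-case cost of action-dependent shaping for natural policy gradient. Bounded distortion guarantees convergence without a stability assumption, at a cost of a factor $S(\kappa)$ per step of the horizon. No smaller factor is possible. Preserving the signs of advantages, or even the ranking of actions, therefore cannot guarantee efficient learning. Limiting the distortion to $1+O(\sqrt{\ln H/H})$ can.

Our results concern exact updates with a constant step size, so they do not measure the exploration benefits of IM under sampling. The hard schedules are designed, and we do not claim that a particular IM produces them. The margin in Corollary 5.4 depends on the instance. For a fixed number $k$ of actions, our bounds place the growth rate between $S^{1-1/k}$ and $S$, and we leave its exact value open.

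## A. Additional Proofs

### A.1 Proof of the Moment Estimate (Lemma 4.2)

The case $\kappa=1$ is trivial. Otherwise, let $\bar w=\mathbb EW$ and $R=\ln(W/\bar w)$. Let $\mathbb E'$ denote expectation after reweighting by $W/\bar w$. The variable $R$ lies in an interval of length $\ln\kappa$, so Hoeffding's lemma gives
$$\frac{(\mathbb EW^q)^{p-1}}{\bar w^p}=\big(\mathbb E'e^{R/(p-1)}\big)^{p-1}\le\exp\Big(\mathbb E'R+\frac{(\ln\kappa)^2}{8(p-1)}\Big).$$

Let $\mu=\kappa c=c+\ln\kappa$, with $c$ as in (5). Convexity gives $W\ln W\le\mu(W-1)$ on $[1,\kappa]$. Hence
$$\mathbb E'R\le\mu\Big(1-\frac1{\bar w}\Big)-\ln\bar w\le\mu-1-\ln\mu=c-1-\ln c=\ln S.\qquad\square$$

### A.2 Proof That Initial Timers Exist (Lemma 5.8)

Let $c_0$ be the payout $1$. Let the state $c_{n+1}$ have schedule $1$ and two actions, leading to $c_n$ and to the payout $0$. Write $V^n_t$ for the value of $c_n$ at iteration $t$, and put
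$$z_t^n=\sum_{u<t}V_u^n,\qquad\chi(z)=\frac1{1+e^{\eta z}}.$$
By (7), $V_t^{n+1}=(1-\chi(z_t^n))V_t^n$. Also $V_t^n\ge2^{-n}$, so $z_t^n\to\infty$.

*The location of the jump.* Let $R_n=\|1-V^n\|$, so that $R_0=0$. Then
$$R_{n+1}-R_n=\sum_t(z_{t+1}^n-z_t^n)\,\chi(z_t^n).$$
This is an upper Riemann sum, with mesh at most $1$, for $\int_0^\infty\chi=(\ln2)/\eta$. It therefore lies between $(\ln2)/\eta$ and $(\ln2)/\eta+1/2$. So some $n\ge1$ with $n=O(\tau+1)$ has $|R_n-\tau|=O(1)$.

*The sharpness of the jump.* Since $V^i\ge V^n$ for $i\le n$,
$$1-V_t^n\le\sum_{i<n}\chi(z_t^i)\le ne^{-\eta z_t^n}.$$
Let $t^*$ be the first integer with $z_{t^*}^n\ge\ln(2n)/\eta$. Then $\sum_{t<t^*}V_t^n\le\ln(2n)/\eta+1$. For $t\ge t^*$ we have $V_t^n\ge1/2$, and hence $1-V_t^n\le\frac12e^{-\eta(t-t^*)/2}$.

Thus $\|V^n-J_{t^*}\|=O(\ln 2n)$. Since $|t^*-R_n|\le\|V^n-J_{t^*}\|$, we conclude that $\|V^n-J_\tau\|=O(\ln(\tau+2))$. $\square$

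### A.3 Proof That Timers Can Be Rebuilt (Lemma 5.9)

Put $\alpha=1/m^2$, $f'=f+2\alpha(1-f)$ and $\beta=\Lambda_mm^3$. We will use that $\beta=e^{O(m\ln m)}$, while $N\ge S^{m^2/4}$.

For $\tau\le N$, mix the old timer with the payout $1$, giving the latter probability $2\alpha$. This raises the floor to $f'$ without increasing the error.

Now let $N<\tau\le\rho_mN$. By (9) and Hoeffding's inequality,
$$U_m(\rho_m)=\Pr\big[B_m\ge\theta m+\sqrt{m\ln m}\,\big]\le\alpha.$$
By continuity, there is $x\in(0,\tau)$ with
$$\int_0^x\big(2\alpha-U_m(t/N)\big)\,dt=(1-2\alpha)(\tau-x).\tag{11}$$
The left side is at least $\alpha x$, which implies $\tau-x\ge\alpha\tau\ge\alpha N$.

Use Lemma 5.7 to realize the rescaling of $[m,x/N,1]$ with error $\beta$, and call the resulting curve $Q$. The new timer is a state with two actions: *continue* to this source, or *stop* with payout $f'$. The claims about depth and size follow from Lemma 5.7. It remains to choose the schedule and bound the error.

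*Step 1: the tail of $Q$ is small.* Follow the actions $b$ down from $[m,x/N,1]$. Suppose the current cut is $[h,\tau_h,1]$, where $h\ge1$, $\tau_h>0$ and $U_h<1$ on $[0,\tau_h)$. This holds at the start. Then $u_r<1$, so $\phi(t_r)<0$ and $\tau'>t_r$. By (10), the next cut $[h-1,\tau_{h-1},1]$ also has $\tau_{h-1}>0$ and $U_{h-1}<1$ on $[0,\tau_{h-1})$. Since $\tau_{h-1}\le\tau_h$, the chain ends in an old timer with time at most $x$.

Every value of $U_h$ below $1$ is at most $1-(1-\theta)^m$. Let $\Delta=(1-\theta)^m/2$. After rescaling, each of the at most $m(m+2)$ actions $a_i$ along the chain therefore satisfies
$$G^{a_i}(t)\ge\Delta(t-x)\quad\text{for }t\ge x.$$
The quantity $1-Q(t)$ is at most the sum of the probabilities of these actions, plus one minus the curve of the old timer. By (8), for large $m$,
$$\int_\tau^\infty(1-Q)\le m^3+\frac{m(m+2)}{\eta\Delta}\,e^{\eta(3\kappa\beta-\Delta\alpha N)}\le m^3+1.\tag{12}$$

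*Step 2: the switch can be placed exactly at $\tau$.* Let
$$P_+=\int_0^\tau(Q-f')^+,\qquad P_-=\int_0^\tau(f'-Q)^+.$$
If $Q$ is replaced by the function it realizes, then by (11) both integrals equal
$$(1-f)(1-2\alpha)(\tau-x)\ge\alpha N/4.$$
The true values differ from this by at most $\beta=o(\alpha N)$. For large $m$, both are positive and $P_+/P_-\in[1/\kappa,\kappa]$.

We can thus choose a schedule $\omega$, constant where $Q<f'$ and constant where $Q\ge f'$, such that
$$z(t)=\int_0^t\omega\,(Q-f')$$
vanishes at $\tau$. Because $Q$ is nondecreasing, $z$ first falls and then rises. So $z\le0$ before $\tau$, $z\ge0$ afterwards, and $[0,\infty)$ splits into three intervals on which $|z|$ is monotone.

*Step 3: the new timer is accurate.* Let $\zeta(t)$ be the probability of continuing if $t<\tau$, and of stopping if $t\ge\tau$. By (7),
$$\zeta(t)\le\min\big(1,e^{\eta(\kappa-|z(t)|)}\big).$$
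The curve $V$ of the new state satisfies
$$\big|V-f'-(1-f')J_\tau\big|\le\zeta\,|Q-f'|+J_\tau\,(1-Q).$$
Since $|Q-f'|\le|\dot z|$, the first term has integral at most $\kappa+1/\eta$ on each of the three intervals. The second term is controlled by (12). The total error is at most $m^3+C$, which is at most $(m+1)^3$ for large $m$. $\square$
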